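# Chessboards With Large Squares and Width in Threshold Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Neighbour Input Variation (NIV) counts the adjacent inputs with different labels on a grid. Its standard examples are the $k$-dimensional chessboards of side $n$ with squares of side $h$, whose NIV is of order $1/h$. We ask whether enlarging the squares reduces the number of units needed by a threshold network with one hidden layer and unrestricted weights. In every fixed dimension $k\ge2$, we prove that the required width remains of order $n$ for all $h\le\sqrt n$, although two hidden layers need only $O(n/h)$ units. In dimensions two and three we determine the width for every $h$, up to powers of $\log n$. It is $\min\{n,(n/h)^2\}$ in the plane and $\min\{n,n^{3/2}/h,(n/h)^3\}$ in space. In any fixed dimension, sufficiently large squares require width $(n/h)^k$, and the chessboard is then as hard as any labeling of its squares, up to logarithmic factors.

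**INDEX TERMS** Classification, data complexity, depth separation, threshold neural networks.

## I. INTRODUCTION

A data complexity measure is useful when it predicts the resources that a classifier needs. Grillo *et al.* [1] proposed the NIV measure $\nu(f)$ for labelings $f$ of a grid with $k$ attributes and $n$ values per attribute. They showed that a threshold network computing $f$ has at least $\nu(f)n/k$ units in its first hidden layer. For fixed $k$, they matched this order on the chessboard with unit squares, using a single hidden layer. Their experiments then lower the NIV by enlarging the squares to side $h$, and the network that they train also has a single hidden layer. However, they do not study how many units these coarser chessboards need.

With $q=n/h$ squares per side, their lower bound is $q-1$. Since $k(q-1)$ hyperplanes separate all the squares, no argument based only on separating inputs can improve its order. On the other hand, it is classical that one hidden layer of threshold units cannot realize four alternating quadrants of the continuous plane; see [2] and the work of Gibson discussed there. That obstruction gives no rate on a grid, where every labeling can be realized. Quantitative separations between one and two hidden layers with unrestricted weights are known for continuous distributions in growing dimension [3]–[5]. They do not address a fixed dimension with finite resolution. To our knowledge, no lower bound growing faster than $q$ has been published for these chessboards.

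In this paper, we ask how the width of a single hidden layer depends on the size of the squares. For fixed $k$ and arbitrary real weights, our contributions are the following:

- For all $k\ge2$ and $h\le\sqrt n$, the width is $\Theta(n)$. Thus NIV can fall by a factor $\sqrt n$ while the width keeps its order. The same holds for ReLU units when $k\ge3$.
- For $k=2$, the width is $\min\{n,q^2\}$ up to a power of $\log n$.
- For $k=3$, the width is $\min\{n,q\sqrt n,q^3\}$ up to a power of $\log n$. The middle term comes from an arithmetic construction that exploits the grid.
- For all $k\ge2$ and $h\ge q^{k(k-1)}$, the width is $q^k$ up to a power of $\log n$.

For $k\ge4$, an intermediate range of $h$ remains open.

Section II gives the definitions and a linear upper bound. Section III proves the lower bounds, and Section IV gives the remaining constructions. Section V compares the results with earlier work, and Section VI concludes.

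## II. CHESSBOARDS AND WIDTH

An affine change of the inputs can be absorbed in the first layer. We therefore take $E=\{\frac12,\frac32,\dots,n-\frac12\}$ and the domain $A=E^k$. Two inputs are adjacent if they are at distance one. The value $\nu(f)$ is the number of unordered adjacent pairs with different labels, divided by $n^k$.

Throughout, $n=qh$ with integers $q\ge2$ and $h\ge1$, and $k\ge2$. The positive constants $c,C$, and those in asymptotic notation, depend only on $k$.

*Definition 1:* Let $p(t)=(-1)^{\lfloor t/h\rfloor}$ and $\chi(x)=\prod_i p(x_i)$. The *chessboard* is the function $\Phi^k_{n,h}=(1+\chi)/2$ on $A$.

Its NIV is $k(q-1)/n$ [1]. On $E$, the value $p(t)$ is the sign of $\sin(\pi t/h)$.

Let $th(t)=1$ for $t>0$ and $th(t)=0$ otherwise.

*Definition 2:* An *$m$-sum* is a function
$$F(x)=w_0+\sum_{j=1}^m w_j\,th(a_j\cdot x-b_j)$$
with arbitrary real parameters. The *width* $W_k=W_k(n,h)$ is the least $m$ such that $th(F)=\Phi^k_{n,h}$ on $A$ for some $m$-sum $F$.

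After lowering $w_0$ slightly, the condition becomes $\chi F>0$ on $A$. Fixing $x_k=\frac12$ shows that $W_k\ge W_{k-1}$. On a finite set, a step function of $a\cdot x$ with $m$ jumps is an $m$-sum.

For example, take $k=2$, $n=4$ and $h=2$. Then $|x_1+x_2-4|-|x_1-x_2|$ has the sign of $\chi$. Each of the two linear forms takes seven values, so $W_2(4,2)\le12$. The following theorem extends this example.

*Theorem 1:* We have $W_k\le2^{k-1}k(n-1)$. With two hidden layers, $2k(q-1)$ hidden threshold units suffice.

*Proof:* The product $\prod_i\sin(\pi x_i/h)$ has the sign of $\chi$. It is a sum of $2^{k-1}$ functions, each depending on one form $x_1\pm x_2\pm\dots\pm x_k$. Each form takes $k(n-1)+1$ values on $A$. This proves the first claim.

For the second, the units $th(x_i-jh)$ with $1\le j<q$ add up to $\sum_i\lfloor x_i/h\rfloor$. The parity of this sum is a step function of it with $k(q-1)$ jumps. □

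## III. LOWER BOUNDS

We test a network on a random box around a corner of the chessboard. A correct network must have a unit that contributes to the alternating sum over the box. If the sides of the box have suitably different lengths, each unit contributes only rarely. The following elementary estimate, of Littlewood–Offord type, measures how rarely.

*Lemma 1:* Let $U_1,\dots,U_J$ be independent, with $U_j$ uniform on $N_j$ consecutive integers. For nonzero reals $d_j$, put
$$\Lambda=[1,\infty)\cap\bigcup_j\big[\,|d_j|,\,|d_j|N_j\big],\qquad \lambda=\int_\Lambda\frac{dt}{t}.$$
Then, for every real $b$,
$$\Pr\Big[\,\Big|\sum_jd_jU_j-b\Big|\le2\Big]\le22^Je^{-\lambda}.\tag{1}$$

*Proof:* Sort the intervals by their left ends. Remove from each one the part below $1$ and the part covered by earlier intervals. Up to endpoints, this divides $\Lambda$ into intervals $[u_j,v_j]\subseteq[|d_j|,|d_j|N_j]$, at most one for each index.

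Discard the indices with no interval or with $v_j<2u_j$, and condition on their variables. Each discarded index contributes a factor at most $2$ to $e^\lambda$. Relabel the others so that $1\le u_1<v_1\le u_2<v_2\le\cdots$. The $v_j$ at least double at each step, so $\sum_{i<j}v_i\le2u_j$.

Let $s_j=\lceil10u_j/|d_j|\rceil$, so that $10u_j\le s_j|d_j|\le11u_j$. Let $T_j$ be the set of multiples of $s_j$ in $[0,v_j/|d_j|]$. Then $T_j\subseteq[0,N_j]$ and $|T_j|\ge v_j/(11u_j)$. If $t,t'\in\prod_jT_j$ differ, and $j$ is the last index where they do, then
$$|d\cdot(t-t')|\ge10u_j-\sum_{i<j}v_i\ge8.$$
Hence the translates of the event in (1) by the vectors of $\prod_jT_j$ are disjoint. They lie in a box with $\prod_j2N_j$ integer points. The conditional probability is therefore at most $\prod_j(22u_j/v_j)$, which implies (1). □

Put $L=\log_qn$. Given $\tau\in[1,L]^k$, let $\alpha_i=nq^{-\tau_i}\in[1,h]$. Choose independently and uniformly
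$$z_i\in\{1,\dots,q-1\},\qquad y_i\in\{\tfrac12,\tfrac32,\dots,\lfloor\alpha_i\rfloor-\tfrac12\}.$$
The *random box* has vertices $x^\epsilon=(hz_i+\epsilon_iy_i)_i\in A$, for $\epsilon\in\{\pm1\}^k$. For a function $G$, write
$$\Delta G=\sum_\epsilon\epsilon_1\cdots\epsilon_k\,G(x^\epsilon).$$

For $\omega\in[0,\infty)^k$, consider the intervals
$$I_i=[\omega_i+\tau_i-L,\ \omega_i],\qquad K_i=[\omega_i+\tau_i-1,\ \omega_i+\tau_i].\tag{2}$$
Notice that $K_i$ lies in $[0,\infty)$, to the right of $I_i$. Let $\ell(\tau)$ be the infimum over $\omega$ of the length of $[0,\infty)\cap\bigcup_i(I_i\cup K_i)$.

*Lemma 2:* Every threshold unit $g$ satisfies $\Pr[\Delta g\ne0]\le Cq^{-\ell(\tau)}$. Consequently, $W_k\ge c\,q^{\ell(\tau)}$.

*Proof:* Let $g=th(a\cdot x-b)$. If $\Delta g\ne0$, then in every direction the box has an edge along which $g$ changes. We may thus assume that all $a_i\ne0$. Scale $(a,b)$ so that $\min_i|a_i|\alpha_i=1$. The edge in a minimizing direction shows that some vertex satisfies $|a\cdot x^\epsilon-b|\le2$.

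For each $\epsilon$, apply Lemma 1 to the $2k$ variables $y_i-\frac12$ and $z_i$. Their intervals are
$$\big[\,|a_i|,\ |a_i|\lfloor\alpha_i\rfloor\big]\quad\text{and}\quad\big[\,|a_i|h,\ |a_i|h(q-1)\big].$$
Replacing $\lfloor\alpha_i\rfloor$ by $\alpha_i$ and $q-1$ by $q$ changes $\lambda$ by at most $2k\log2$. Taking logarithms to base $q$ then gives the intervals (2), with $\omega_i=\log_q(|a_i|\alpha_i)\ge0$. A union bound over $\epsilon$ proves the first claim.

We have $\chi(x^\epsilon)=(-1)^{\sum_i z_i}\epsilon_1\cdots\epsilon_k$. So if $F$ classifies all the vertices correctly, then $\Delta F\ne0$, and some unit of $F$ has $\Delta g\ne0$. A union bound over the units proves the second claim. □

It remains to choose the shape of the box.

*Theorem 2:* The following bounds hold.

1) If $k\ge2$, then $W_k\ge c\min\{n,q^2\}$.
2) If $k\ge3$, then $W_k\ge c\min\{n,q\sqrt n,q^3\}$.
3) If $h\ge q^{k(k-1)}$, then $W_k\ge c\,q^k$.

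*Proof:* We always take $\tau_1=1$, so that $I_1\cup K_1=[\omega_1+1-L,\omega_1+1]$. This interval has length $L$, and it either lies in $[0,\infty)$ or contains $[0,1]$. The first alternative suffices for 1) and 2), so in those parts we assume the second.

1\) It is enough to consider $k=2$. Take $\tau=(1,L)$. The right end of $K_2$ is at least $L$. Thus $[0,1]\cup K_2$ has length at least $\min\{2,L\}$, and Lemma 2 applies.

2\) It is enough to consider $k=3$, and by 1) we may assume $L\ge2$. Take $\tau=(1,L/2,L)$. We claim that $\ell(\tau)\ge\min\{3,1+L/2\}$.

If $\omega_2\ge L/2$, then $I_2\cup K_2$ lies in $[0,\infty)$ and has length $1+L/2$. Suppose that $\omega_2<L/2$. The union then contains $[0,\max\{1,\omega_2\}]$ and $K_2$, both of which end at or before $\omega_2+L/2$. Beyond that point, $K_3$ contributes at least $\min\{1,L/2-\omega_2\}$.

For $\omega_2\ge1$, the total length is at least
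$$\omega_2+1+\min\{1,L/2-\omega_2\}\ge\min\{3,1+L/2\}.$$
For $\omega_2<1$, it is at least
$$\min\{2,\omega_2+L/2\}+\min\{1,L/2-\omega_2\}.$$
This equals one of $3$, $\,2+L/2-\omega_2$, $\,1+L/2+\omega_2$ and $L$. The claim follows.

3\) Here $L\ge1+k(k-1)$, so we may take $\tau_i=1+(i-1)k$. Suppose that $\omega_i\ge k-1$ for some $i<k$. Since $L-\tau_i\ge k$, the set $I_i\cap[0,\infty)$ has length at least $k-1$, and $K_i$ adds one more. Otherwise $\omega_i+\tau_i<\tau_{i+1}-1$ for all $i<k$, so $K_1,\dots,K_k$ are disjoint. In both cases the length is at least $k$. □

Part 1) has a stronger form in terms of NIV. A network with at most $c\min\{n,q^2\}$ units misclassifies an input in at least $1/8$ of the adjacent pairs with different labels.

To see this for $k=2$, take $c$ small enough that $\Delta F=0$ with probability at least $1/2$. Then one of the two sides of the box in direction $2$ contains an error with probability at least $1/4$. That side is uniformly distributed over at least half of the differently labeled adjacent pairs in its direction. The same argument applies to each direction and each planar slice.

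The experiments in [1] use ReLU units, that is, $\max\{0,a\cdot x-b\}$ in place of $th(a\cdot x-b)$. These avoid the lower bound only in the plane.

*Theorem 3:* With one hidden layer of ReLU units, $O(q)$ units suffice for $k=2$. For $k\ge3$, at least $c\min\{n,q^2\}$ units are necessary, and $O(n)$ suffice.

*Proof:* We use the identity
$$\cos\frac{\pi(u-v)}h-\cos\frac{\pi(u+v)}h=2\sin\frac{\pi u}h\sin\frac{\pi v}h.\tag{3}$$
The distance $T(t)$ from $t$ to $2h\mathbb Z$ is a strictly decreasing function of $\cos(\pi t/h)$. Hence $T(x_1+x_2)-T(x_1-x_2)$ has the sign of $\chi$ for $k=2$. Each term has $O(q)$ linear pieces. The bound $O(n)$ follows from Theorem 1, because two ReLU units reproduce a threshold unit on a finite set.

For the lower bound, we may assume $k=3$ and $q\ge3$. Choose $u$ uniformly from $E\cap[0,n-2h]$, and $z_2,z_3$ as before. Let $\Delta'$ be the weighted sum over the twelve points
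$$(u+jh,\ hz_2+\epsilon_2/2,\ hz_3+\epsilon_3/2),\qquad j=0,1,2,$$
with weights $(-1)^j\binom2j\epsilon_2\epsilon_3$. Their signs agree with $\chi$ up to a common factor, so a correct network has $\Delta'F\ne0$.

Let $g$ be a unit with $\Delta'g\ne0$, and suppose by symmetry that $|a_2|\ge|a_3|$. Then $g$ fails to be affine on one of the four segments in direction $1$, and on one of the three unit squares. Thus $a_1a_2\ne0$, and one of the twelve points satisfies
$$|a\cdot x-b|\le2\min\{|a_1|h,|a_2|\}.$$
Scale this minimum to $1$, condition on $z_3$, and apply Lemma 1 to $u-\frac12$ and $z_2$. Up to a factor $3$ in their right ends, the intervals are $[|a_1|,|a_1|n]$ and $[|a_2|h,|a_2|n]$. Their logarithms are the intervals $I_1\cup K_1$ and $K_2$ in part 1) of Theorem 2. So $\Pr[\Delta'g\ne0]\le C/\min\{n,q^2\}$, and a union bound finishes the proof. □

## IV. UPPER BOUNDS

We first show that a function that is constant on blocks costs only polylogarithmically many units per block. The tool is a representation by random slabs. Integral representations through the Radon transform [6], [7] and random sampling of units [8] are standard. The sampling density below is chosen to make the number of slabs linear in $\|G\|_1$, where the usual choice gives a quadratic bound.

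We write $\hat G(\xi)=\int G(y)e^{-i\xi\cdot y}dy$.

*Lemma 3:* Let $G:\mathbb R^k\to[-1,1]$ be continuous and integrable. Suppose that $\hat G$ is supported where $\frac14\le|\xi_i|\le1$ for all $i$. Let $Y\subset\mathbb R^k$ be finite and nonempty, and let $0<\delta<1$. Then some $m$-sum is within $\delta$ of $G$ on $Y$, with
$$m\le C(1+\|G\|_1)\,\delta^{-2}\log(4|Y|).$$

*Proof:* Fix a real even Schwartz function $\kappa$ such that
$$\hat\kappa(s)=(2\pi)^{1-k}|s|^{k-1}\frac{s}{2\sin s}\qquad\text{for }\tfrac14\le|s|\le1.$$
For $a\in\{1\}\times[-4,4]^{k-1}$ and $t\in\mathbb R$, define
$$\rho(a,t)=\int G(y)\,\kappa(t-a\cdot y)\,dy.$$
Its Fourier transform in $t$ is $\hat\kappa(s)\hat G(sa)$, which vanishes unless $\frac14\le|s|\le1$. Therefore
$$\int_{a\cdot y-1}^{a\cdot y+1}\rho(a,t)\,dt=(2\pi)^{-k}\int|s|^{k-1}\hat G(sa)e^{isa\cdot y}\,ds.$$
The substitution $\xi=sa$ has Jacobian $|s|^{k-1}$ and covers the support of $\hat G$. Integrating over $a$ gives
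$$G(y)=\iint\rho(a,t)\,S_{a,t}(y)\,dt\,da,\tag{4}$$
where $S_{a,t}(y)=th(a\cdot y-t+1)-th(a\cdot y-t-1)$ is the indicator of a slab.

The definition of $\rho$ gives $\|\rho\|_1\le C\|G\|_1$. Plancherel's theorem and the same substitution give $\|\rho\|_2^2\le C\|G\|_2^2\le C\|G\|_1$. Hence
$$Z=\iint|\rho|(1+|\rho|)\,dt\,da\le C\|G\|_1.$$
If $Z=0$, then $G=0$. Otherwise, draw $(a,t)$ with density $|\rho|(1+|\rho|)/Z$, and set
$$X(y)=Z\,\frac{\operatorname{sgn}\rho(a,t)}{1+|\rho(a,t)|}\,S_{a,t}(y).$$
By (4), $\mathbb E[X(y)]=G(y)$. Moreover, $|X(y)|\le Z$ and
$$\mathbb E[X(y)^2]=Z\iint\frac{|\rho|}{1+|\rho|}\,S_{a,t}(y)\,dt\,da\le2\cdot8^{k-1}Z.$$
By Bernstein's inequality, the mean of $N$ independent copies differs from $G(y)$ by more than $\delta$ with probability at most $2\exp(-cN\delta^2/Z)$. Take $N=\lceil CZ\delta^{-2}\log(4|Y|)\rceil$ and apply a union bound over $Y$. The mean is a $2N$-sum. □

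*Theorem 4:* Divide the $i$-th copy of $E$ into $q_i$ intervals, and let $f:E^k\to[-1,1]$ be constant on each resulting block. For $0<\delta<1$, some $m$-sum is within $\delta$ of $f$ on $E^k$, with
$$m\le C\,q_1\cdots q_k\,\delta^{-2}\log^{3k+1}(n/\delta).\tag{5}$$
In particular, $W_k\le Cq^k\log^{3k+1}n$.

*Proof:* Extend $f$ to be constant on the unit cube centered at each input, and zero outside $[0,n]^k$. We use a Littlewood–Paley decomposition in each coordinate.

Fix a real even Schwartz function $\beta$ such that $\hat\beta$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Write $\beta_r(t)=\beta(t/r)/r$, and likewise for $\varphi=\beta-\beta_2$. Then $\hat\varphi$ is supported where $\frac14\le|s|\le1$. For $R=2^J$, the sum of $\varphi_r$ over the $2J$ scales $r=R^{-1},2R^{-1},4R^{-1},\dots,R/2$ is $\beta_{1/R}-\beta_R$. Thus
$$f*(\beta_{1/R}-\beta_R)^{\otimes k}=\sum_{r_1,\dots,r_k}f*(\varphi_{r_1}\otimes\dots\otimes\varphi_{r_k}).\tag{6}$$

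Expand the left side at a point of $E^k$. The term $f*\beta_{1/R}^{\otimes k}$ is within $C/R$ of $f$, because $\int\beta=1$ and $f$ is constant on the surrounding unit cube. Every other term contains a factor $\beta_R$ and has absolute value at most $Cn/R$. So (6) is within $\delta/2$ of $f$ on $E^k$ for some $J\le C\log(n/\delta)$.

Fix one term on the right of (6), and let $G(y)$ be its value at $(r_1y_1,\dots,r_ky_k)$. Then $|G|\le\|\varphi\|_1^k$, and $\hat G$ has the support required in Lemma 3.

Almost everywhere, $f$ is a combination of $2^kq_1\cdots q_k$ functions $\prod_i th(x_i-v_i)$, with coefficients in $[-1,1]$. Hence $G$ is the same combination of the functions $\prod_i\Psi(y_i-v_i/r_i)$, where $\Psi(t)=\int_{-\infty}^t\varphi$. The function $\Psi$ is integrable, since $\varphi$ is Schwartz and $\int\varphi=0$. It follows that $\|G\|_1\le Cq_1\cdots q_k$, independently of the scales.

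Apply Lemma 3 to $G/\|\varphi\|_1^k$ on the rescaled grid, with accuracy $c\delta J^{-k}$. This takes at most $Cq_1\cdots q_k\delta^{-2}J^{2k}\log n$ units. Adding the $(2J)^k$ approximations gives (5). For the last claim, take $f=\chi$ and $\delta=\frac12$. □

Theorems 1 and 4 might suggest that the width is always about $\min\{n,q^k\}$. The next theorem shows that this fails in dimension three. The reason is that $\lfloor x_1/h+2s\rfloor=\lfloor x_1/h\rfloor+2s$ for every integer $s$. One family of parallel planes can therefore read $p(x_1)$ from the parity of this number, and the position of $s=x_2\pm x_3$ from its size.

*Theorem 5:* We have $W_3\le Cq\sqrt n\,\log^{18}n$.

*Proof:* Let $r=\lceil\sqrt n\rceil$. If $h<8r$, then $n<8qr$ and Theorem 1 suffices. Assume that $h\ge8r$, which implies $q\le r$.

Call a coordinate *near* if it is within $r$ of $h\mathbb Z$, and *far* otherwise. Every input has at least two near coordinates or at least two far coordinates. We treat these cases separately.

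*(i) Two near coordinates.* Put $R=8r\le h$ and
$$\phi(z)=\sum_{j\in\mathbb Z}(-1)^j\max\{0,\ R^2-(z-2hj)^2\}.$$
This function is even, satisfies $\phi(z+2h)=-\phi(z)$, and is nonincreasing on $[0,2h]$. For an integer $0\le t<q$, let
$$P_t(s)=\phi(2s+t)+\phi(2s-t).$$
Then $P_t$ is even and $2h$-periodic, and $P_t(h-s)=-P_t(s)$.

On $[0,2r]$ we have $P_t(s)=2R^2-2t^2-8s^2$. So $P_t$ is strictly decreasing there, and by symmetry also on $[h-2r,h]$. On $[2r,h-2r]$, both arguments $2s\pm t$ lie in $[0,2h]$, so $P_t$ is nonincreasing. Consequently, $P_t(s)$ is a nondecreasing function of $\cos(\pi s/h)$.

With $t=\lfloor x_1/h\rfloor$, define
$$Q_1(x)=(-1)^t\big[P_t(x_2-x_3)-P_t(x_2+x_3)\big].$$
By (3), $\chi Q_1\ge0$ on all of $A$. If $x_2$ and $x_3$ are near, then $x_2-x_3$ and $x_2+x_3$ are both within $2r$ of even multiples of $h$, or both within $2r$ of odd multiples. In that case strict monotonicity gives $\chi Q_1>0$.

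To count units, put $\psi(z)=(-1)^z\phi(z)$ for integers $z$. Both values $s=x_2\pm x_3$ are integers, so
$$(-1)^tP_t(s)=\psi\big(\lfloor x_1/h+2s\rfloor\big)+\psi\big(\lfloor x_1/h-2s\rfloor\big).\tag{7}$$
The arguments lie in $[-5n,5n]$, where $\psi$ is nonzero at only $O(qR)$ integers. Thus $Q_1$ is a sum of four step functions of linear forms, each with $O(q\sqrt n)$ jumps.

Define $Q_2,Q_3$ by permuting the coordinates, and let $Q=Q_1+Q_2+Q_3$. Then $\chi Q\ge0$ on $A$, with strict inequality whenever two coordinates are near.

*(ii) Two far coordinates.* Put $\gamma=r/h\le\frac18$ and
$$v(t)=\arctan\frac{\sin(\pi t/h)}{\sinh\gamma}=2\sum_{s\ge1,\ s\text{ odd}}\frac{e^{-\gamma s}}{s}\sin\frac{\pi st}h.\tag{8}$$
The series is the imaginary part of the expansion of $\log\frac{1+z}{1-z}$ at $z=e^{-\gamma+i\pi t/h}$. On $E$, the function $v$ has the sign of $p$. If $t$ is far, then $|\sin(\pi t/h)|\ge2\gamma\ge\sinh\gamma$, so $|v(t)|\ge\pi/4$.

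Therefore $V_1(x)=p(x_1)v(x_2)v(x_3)$ satisfies $\chi V_1\ge0$ on $A$, and $\chi V_1>\frac12$ when $x_2,x_3$ are far. We approximate $V_1$ in four steps, each with error at most $\eta=1/100$.

First, truncate (8) at $D=\lceil C/\gamma\rceil$. The tail is at most $2/(\gamma D)$, and $|v|\le\pi/2$. For large $C$, this approximates $v(x_2)v(x_3)$ within $\eta$ by a combination of functions
$$\cos(\pi u/h),\qquad u=s_2x_2+s_3x_3,$$
where $s_2,s_3$ are odd and $|s_2|,|s_3|\le D$. The absolute values of the coefficients add up to at most $B=C\log^2n$.

Second, sample $O(B^2\log n)$ of these terms, with probabilities proportional to the absolute values of their coefficients. By Hoeffding's inequality and a union bound over $E^2$, some reweighted sample has error at most $\eta$. Its coefficients still have absolute sum at most $B$.

Third, each retained $u$ is an integer with $|u|\le2Dn$. On this range, approximate $\cos(\pi u/h)$ within $\eta/B$ by a function $g(u)\in[-1,1]$ that is constant on each of $O(BDn/h)=O(B\sqrt n)$ intervals.

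Fourth, regard $p(x_1)g(u)$ as a function of the two variables $(x_1,u)$. After a translation and an extension by zero, it has $O(qB\sqrt n)$ blocks on a planar grid of side $O(n^2)$. Theorem 4 approximates it within $\eta/B$ using $O(q\sqrt n\,B^3\log^7n)$ units. A threshold unit in $(x_1,u)$ is also a threshold unit in $x$.

We obtain a sum $F_1$ within $4\eta$ of $V_1$, using
$$O(q\sqrt n\,B^5\log^8n)=O(q\sqrt n\log^{18}n)$$
units. Define $F_2,F_3$ by permuting the coordinates, and let $F=F_1+F_2+F_3$. Whenever two coordinates are far, $\chi F>\frac12-12\eta>0$.

Finally, $A$ is finite and $\chi Q\ge0$. For large enough $M$, we therefore have $\chi(F+MQ)>0$ at every input. □

The bounds now meet.

*Theorem 6:* Up to a factor $C\log^Cn$,
$$W_2=\min\{n,q^2\},\qquad W_3=\min\{n,q\sqrt n,q^3\},$$
and $W_k=q^k$ whenever $h\ge q^{k(k-1)}$. For every $k\ge2$ and $h\le\sqrt n$, we have $cn\le W_k\le Cn$.

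*Proof:* The lower bounds are Theorem 2, and the upper bounds are Theorems 1, 4 and 5. For the last claim, $h\le\sqrt n$ is equivalent to $q^2\ge n$. □

## V. DISCUSSION

Table 1 compares the widths with the lower bound obtained from NIV in [1]. By Theorem 1, that bound has the correct order for two hidden layers. For one hidden layer and $h=\sqrt n$, it is too small by a factor of order $\sqrt n$.

**TABLE 1.** Order of the number of hidden units. The last four entries for one hidden layer, those with $h\ge n^{1/2}$, hold up to powers of $\log n$.

| | $h\le n^{1/2}$ | $n^{1/2}\le h\le n^{3/4}$ | $h\ge n^{3/4}$ |
|---|---|---|---|
| Lower bound from NIV [1] | $n/h$ | $n/h$ | $n/h$ |
| Two hidden layers | $n/h$ | $n/h$ | $n/h$ |
| One hidden layer, $k=2$ | $n$ | $(n/h)^2$ | $(n/h)^2$ |
| One hidden layer, $k=3$ | $n$ | $n^{3/2}/h$ | $(n/h)^3$ |

In [1], the chessboard serves as a regular pattern, in contrast with random labels. For one hidden layer and large squares, this regularity saves at most logarithmic factors. Theorem 4 computes every labeling of the $q^k$ squares with $q^k\log^{O(1)}n$ units, and Theorem 2 shows that the chessboard already needs $cq^k$.

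The obstruction at a single corner is the classical one [2]. The plan of collecting many local obstructions, so that each hyperplane can serve only a few, also appears in the work of Safran [4]. There the obstructions are moved into general position. Here the corners form a lattice, and one hyperplane can contain order $q^{k-1}$ of them. The unequal sides of the random box take the place of general position.

Zhu and Ren [5] prove an exponential lower bound in $k$ for ReLU networks approximating the parity of the coordinate signs under a continuous distribution. Their target is the chessboard with $q=2$, so their result and ours concern different parameters. Kumar [9] studies the Radon total variation of decision trees and of their smoothings, which measures weights and not units. Our lower bounds do not carry over to Boolean threshold circuits [10], because our units read each attribute as a number and not bit by bit.

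Our results concern representation, and they are asymptotic. We do not claim that they explain the errors measured on the small grids of [1].

## VI. CONCLUSION

We have shown that lowering the NIV of a chessboard does not lower the order of its width as long as the squares have side at most $\sqrt n$. Beyond that point, the width follows one further power law in dimension two, and two further power laws in dimension three. For sufficiently large squares, removing the second hidden layer raises the number of units to its $k$-th power, up to logarithmic factors.

Some questions remain open:

- For $k\ge4$ and $q<h<q^{k(k-1)}$, our bounds do not match in general. Up to logarithmic factors, the width stops being linear in $n$ somewhere between $h=n^{1/2}$ and $h=n^{1-1/k}$.
- For ReLU units and $k\ge3$, we have determined the width only when $h\le\sqrt n$.
- The logarithmic factors in Theorems 4 and 5 have not been optimized.

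## REFERENCES

[1] S. A. Grillo, J. C. Mello Román, J. D. Mello-Román, J. L. Vázquez Noguera, M. García-Torres, F. Divina, and P. E. Gardel Sotomayor, "Adjacent inputs with different labels and hardness in supervised learning," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3131150.

[2] G. Brightwell, C. Kenyon, and H. Paugam-Moisy, "Multilayer neural networks: One or two hidden layers?" in *Adv. Neural Inf. Process. Syst.*, vol. 9, 1996, pp. 148–154.

[3] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. Conf. Learn. Theory*, 2016, pp. 907–940.

[4] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," 2026, *arXiv:2608.23877*.

[5] Z. Zhu and J. Ren, "Depth separation and sharp approximation bounds under product distributions," *arXiv:2612.41251*.

[6] S. M. Carroll and B. W. Dickinson, "Construction of neural nets using the Radon transform," in *Proc. Int. Joint Conf. Neural Netw.*, 1989.

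[7] G. Ongie, R. Willett, D. Soudry, and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: The multivariate case," in *Proc. Int. Conf. Learn. Represent.*, 2020.

[8] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 930–945, 1993.

[9] A. Kumar, "A gap between decision trees and neural networks," 2026, *arXiv:2601.03919*.

[10] D. M. Kane and R. Williams, "Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits," in *Proc. ACM Symp. Theory Comput.*, 2016.
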